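# Two Neurons Learning a Dictionary Can Follow Any Dynamical System

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Tang showed that a spiking network with top-down feedback can compute the gradient of the $\ell_1$ dictionary learning problem locally. Their algorithm also contains a *scaling update*, which resets the penalty weight of each atom to its squared norm. We ask what this step does to learning. We show that it equalizes firing rates rather than norms, and that it turns gradient descent into descent–ascent. The resulting dynamics is *universal*: for any dynamical system on a ball, there is a fixed training set on which two coding neurons follow that system forever, from an open set of initial dictionaries. Among all rules that weight an atom of norm $\rho$ by $s(\rho)$, learning always settles if and only if $s(\rho)/\rho$ is nonincreasing. For the Lin–Tang rule we also find a sharp activity threshold. Below it learning has a Lyapunov function, and arbitrarily little above it learning is already universal.

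## 1 Introduction

A dynamical neural network learns by letting each neuron adjust its own weights. Such a rule is easiest to trust when it follows the gradient of a known objective. Lin and Tang [1] achieved this for non-negative dictionary learning. Their network is run with and without feedback, and the difference between the two runs gives each neuron its part of the true gradient.

One standard operation is not available in this network. An atom is spread over many input neurons, so it cannot be renormalized. Lin and Tang use weight decay instead, and they protect short atoms by weighting the $\ell_1$ penalty with the squared atom norms. They present this scaling update as a way to keep the norms similar. They also credit it for the network's advantage over stochastic gradient descent in their experiments.

However, the gradient is computed with the penalty weights held fixed, and the weights are changed afterwards. Every step is therefore a gradient step for a different objective. This raises two questions:

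- What does the algorithm compute once the scaling update is taken into account?
- Must it settle, and could another scaling protect short atoms more safely?

In this work we answer both. The scaling update is an exact firing-rate controller. It need not settle, and neither need any norm-based scaling that lowers the threshold of an unused atom.

### 1.1 Related Work

The squared-norm weighting first appears in [2], which notes that an unused neuron becomes easier to activate. Neither [1] nor [2] analyzes the resulting learning dynamics. Other sparse coding models regulate activity by a separate mechanism, either adapting gains [3, 6] or steering thresholds toward a target rate [4, 5]. The Lin–Tang rule has no explicit target rate and no separate time constant for such a mechanism. The penalty that we find at its equilibria is the exclusive lasso of [7].

Homeostatic rules with adjustable time scales are known to produce oscillations and chaos in particular models [8, 9]. Descent–ascent is known to cycle on specially designed payoff functions [10, 11, 12]. Here the payoff and the relative speed of the two players are dictated by the algorithm, and only the images can be chosen.

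The closest results in spirit are the universality theorems of Smale for competing species [13] and of Andrade, Frongillo and Piliouras for replicator dynamics [14]. The latter approximates a given flow for a given time on an embedded subset, with a number of strategies that depends on the flow and the accuracy. In our theorem the state dimension depends only on the dimension of the target, and the approximation holds on an open set of states for all time. The complexity is placed in the training set. We know of no earlier theorem of this kind for dictionary learning.

Our proofs borrow two classical ideas. Oscillating inputs generate Lie brackets [15], and a saddle function can be turned into a Lyapunov function by adding a quadratic form in the velocities [16].

### 1.2 Contributions

Our main result is that two coding neurons, trained on a fixed set of non-negative images, can follow any dynamical system (Theorem 3). Together with a dissipation identity (Theorem 2), this classifies the norm-based scaling rules (Corollary 4). For the Lin–Tang rule we identify the equilibria and the firing rates (Theorem 1), and we locate the activity level at which universality begins (Theorem 5). Finally, universality persists in the stochastic algorithm with learned lateral weights, provided those weights learn fast enough (Theorem 6).

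## 2 Background

### 2.1 The Network and Its Learning Rule

A *training set* is a finitely supported probability distribution of images $x\in\mathbb R^M_{\ge0}$, with expectation $\mathbb E$. A dictionary is a matrix $D=[d_1,\dots,d_N]\ge0$ with nonzero columns. We write $\rho_i=|d_i|$ and $u_i=d_i/\rho_i$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|$ the spectral norm. The constants $\lambda_1,\lambda_2$ are positive.

The network of [1] has feedforward weights $D^T$ and feedback weights proportional to $D$. A matrix $H$ holds its lateral weights and firing thresholds. At feedback strength $\kappa\in(0,1)$, the limiting rates $\hat a\ge0$ of the coding neurons satisfy

$$(1-\kappa)\big(D^Tx-\lambda_1\operatorname{diag}H\big)-(H-\kappa D^TD)\,\hat a\le0,\tag{1}$$

with equality in the coordinates where $\hat a_i>0$. The term $\operatorname{diag}H$ comes from the scaling update. At step $k$, Algorithm 1 of [1] draws an image and sets

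$$\begin{aligned}
D&\leftarrow\big[D+\eta_k\big((x-D\hat a)\hat a^T-\lambda_2D\big)\big]_+,\\
H&\leftarrow\big[H-\Lambda\eta_k(H-D^TD)\hat a\hat a^T-2\eta_k\lambda_2H\big]_+ .
\end{aligned}\tag{2}$$

Here $\Lambda$ is the ratio of the two learning rates. The purpose of the second update is to keep $H$ close to $D^TD$.

### 2.2 The Learning Flow

We first study the intended regime, in which $H=D^TD$ and the learning rate is small. We allow a general $C^1$ *scaling function* $s:(0,\infty)\to(0,\infty)$. A *code* for $x$ is a minimizer over $a\ge0$ of $\frac12|x-Da|^2+\lambda_1\sum_is(\rho_i)a_i$. With the residual $r=x-Da$, codes are characterized by

$$d_i\cdot r\le\lambda_1s(\rho_i),\qquad\text{with equality if }a_i>0.\tag{3}$$

The *learning flow* is

$$\dot D=\Pi_D\,V(D),\qquad V(D)=\mathbb E[ra^T]-\lambda_2D,\tag{4}$$

where $\Pi_D$ replaces an entry of $V$ by its positive part wherever $D$ vanishes. A solution is a locally absolutely continuous curve of dictionaries that satisfies (4) almost everywhere, for some measurable choice of codes.

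In terms of $c_i=\rho_ia_i$, the unit atom $u_i$ is penalized by the *threshold* $w_i=w(\rho_i)$. We define

$$w(\rho)=\lambda_1\frac{s(\rho)}{\rho},\qquad e(\rho)=\frac{\rho\,w'(\rho)}{w(\rho)},$$

and assume that $e$ is bounded. Without scaling, $s=1$ and $e=-1$. The *Lin–Tang rule* is $s=\rho^2$, for which $e=1$.

## 3 Dictionary Learning with a Scaling Update

All proofs are given in the Appendix.

### 3.1 Equilibria – What Is Equalized

**Theorem 1.** *Let $s=\rho^2$.*

*(a) Along every solution the norms $\rho_i$ are bounded above, and*

$$\frac1t\int_0^t\mathbb E a_i\,dt'=\frac{\lambda_2}{\lambda_1}+\frac1{\lambda_1t}\log\frac{\rho_i(t)}{\rho_i(0)} .$$

*In particular, every neuron whose atom stays away from zero has long-run rate $\lambda_2/\lambda_1$.*

*(b) The equilibria of (4) correspond exactly to the KKT points, with all $\mathbb Ec_i>0$, of*

$$\min_{u_i\ge0,\ |u_i|=1,\ c(x)\ge0}\ \ \frac12\,\mathbb E\Big|x-\sum_ic_iu_i\Big|^2+\frac{\lambda_1^2}{2\lambda_2}\sum_i(\mathbb Ec_i)^2 .\tag{5}$$

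*The correspondence is $\rho_i=(\lambda_1/\lambda_2)\,\mathbb Ec_i$ and $a_i=c_i/\rho_i$.*

The rates are thus equal whatever the images are, while each norm is proportional to the load that its atom carries. The penalty in (5) is convex in the loads, so it favors spreading them over all atoms.

### 3.2 Descent and Ascent – Which Scalings Settle

Define

$$\Phi(D)=\mathbb E\min_{c\ge0}\Big[\tfrac12\Big|x-\sum_ic_iu_i\Big|^2+\sum_iw_ic_i\Big],\qquad L(D)=\Phi(D)-\lambda_2\sum_i\int_0^{\rho_i}\rho\,e(\rho)\,d\rho .$$

**Theorem 2.** *Along every solution, for almost every $t$,*

$$\frac{dL}{dt}=-\sum_i\rho_i^2|\dot u_i|^2+\sum_ie(\rho_i)\,\dot\rho_i^2 .$$

Without scaling, $L=\Phi+\frac{\lambda_2}2|D|^2$ is the objective of [1], and it decreases. With the Lin–Tang rule, $L=\Phi-\frac{\lambda_2}2|D|^2$. The directions descend this function and the norms ascend it. This one change of sign is enough to produce any behavior.

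**Theorem 3.** *Suppose that $e(\rho_0)>0$ for some $\rho_0$, and that either $e(\rho_0)\le2$ or $2\lambda_2\rho_0^2\le w(\rho_0)^2$. Let $f$ be a $C^1$ vector field on $\mathbb R^n$ with $X\cdot f(X)<0$ on the unit sphere, let $\Psi_\tau$ be its flow, and let $T,\epsilon>0$.*

*Then there are a training set with $M=n+3$ pixels, a time unit $t_*>0$, a linear map $P:\mathbb R^M\to\mathbb R^n$, and an open set $\mathcal O$ of two-atom dictionaries with the following properties. Write $X(D)=P(u_1-u_2)$.*

1. *Every point of the unit ball is within $\epsilon$ of $X(\mathcal O)$.*
2. *The solution of (4) from any point of $\mathcal O$ is unique and exists for all time. It stays in a compact set of strictly positive dictionaries with linearly independent atoms, and*

$$\big|X(D(t+t_*\tau))-\Psi_\tau\big(X(D(t))\big)\big|\le\epsilon\qquad\text{for all }t\ge0,\ \tau\in[0,T].\tag{6}$$

*If $\rho_0=1$, then $\mathcal O$ contains dictionaries with unit-norm atoms.*

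For the Lin–Tang rule the hypothesis holds at $\rho_0=1$ for all $\lambda_1,\lambda_2$. For instance, there is a set of six-pixel images on which two atoms follow the Lorenz equations over every time window.

The construction uses three kinds of images. Two frequent *anchors* hold the atoms close together. Rare *probes* are shared between the atoms and exert adjustable forces on their difference. A blank image takes the remaining probability. The difference of the two norms is the only ascending variable that the probes sense, and we use it to build a clock. The clock modulates gradient forces on the other coordinates, and their Lie brackets add up to $f$.

Say that a solution *settles* if $\int_0^\infty\sum_i\rho_i^2|\dot u_i|^2\,dt<\infty$.

**Corollary 4.** *All solutions settle, for all training sets, all $N$ and all $\lambda_1,\lambda_2$, if and only if $s(\rho)/\rho$ is nonincreasing.*

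### 3.3 A Sharp Activity Threshold

Let $s=\rho^2$. Call $D$ *regular* if its entries are positive and, for each image, the atoms with equality in (3) are linearly independent. Define

$$\Gamma(D)=\big\|\mathbb E[aa^T]\big\|+4\max_i|\lambda_1\mathbb Ea_i-\lambda_2| .$$

The second term vanishes at every equilibrium.

**Theorem 5.** *Let $s=\rho^2$.*

*(a) If $D(t)$ is regular for all large $t$ and $\limsup_{t\to\infty}\Gamma(D(t))<\lambda_2$, then $\int_0^\infty|\dot D|^2dt<\infty$.*

*(b) Let $\lambda_2\le\lambda_1^2/2$ and $q>1$. In Theorem 3 one can arrange that every solution from $\mathcal O$ is regular and satisfies $\Gamma(D(t))\le q\lambda_2$ for all $t$.*

### 3.4 The Full Algorithm – Learning $H$ as Well

We return to (1) and (2), with independently drawn images. To model finite spike-counting windows, we allow additive errors of norm at most $\nu_0$ in the matrices $(x-D\hat a)\hat a^T$ and $(H-D^TD)\hat a\hat a^T$. Let $D(t)$ interpolate the iterates linearly at the times $t_k=\sum_{j<k}\eta_j$.

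**Theorem 6.** *Let $s=\rho^2$, fix $\kappa$, and take the training set constructed for Theorem 3. There are $\Lambda_0,\nu_0>0$ with the following property. Suppose that $\Lambda\ge\Lambda_0$, that $\sum\eta_k=\infty$, and that $\sum\eta_k^2$ is small enough, depending on $\Lambda$. If $D_0\in\mathcal O$ and $H_0=D_0^TD_0$, then (6) holds with probability at least $1-\epsilon$.*

### 3.5 Discussions

**Protection versus settling.** A silent atom decays according to $\dot\rho=-\lambda_2\rho$, so its threshold falls exactly where $e>0$. By Corollary 4, a norm-based rule that helps silent atoms in this way, at any norm, loses the guarantee of settling. The borderline rule is $s=\rho$. It is still local, since a neuron can use $\sqrt{H_{ii}}$, and its function $L$ is the usual unit-norm objective.

**Size of the safe regime.** Consider an equilibrium where each image activates one atom parallel to it, and each atom serves one image. There $\|\mathbb E[aa^T]\|<\lambda_2$ means that every reconstruction is less than half as long as its image. Theorem 5(a) therefore covers only heavy regularization, and part (b) shows that its constant cannot be improved.

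**Scope.** Our training sets are designed, and the weights move within a small region. We do not claim that such behavior is typical for natural images. The ratio $\Lambda_0$ depends on the training set, so Theorem 6 does not cover the particular value $\Lambda\approx15$ used in [1]. We model spikes only through limiting rates with small errors.

## 4 A Worked Example

Three non-blank images of three pixels already prevent convergence. Take $s=\rho^2$ and $\lambda_1=\lambda_2=1$, and let

$$g_0=\tfrac1{\sqrt3}(1,1,1),\qquad g_1=\tfrac1{\sqrt2}(0,1,-1),\qquad g_2=\tfrac1{\sqrt6}(2,-1,-1).$$

The images $5(\cos\delta\,g_0\pm\sin\delta\,g_1)$ have probability $1/4$ each. The image $x_0=1.1\,g_0+1.5\,g_2$ has probability $12\delta^2$, and the blank image has the rest. All are non-negative for small $\delta$.

By Lemma A.1 with $\rho_0=1$ and $q=4$, the rescaled differences $v$ of the directions and $b$ of the norms obey, as $\delta\to0$,

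$$\dot v=-5v+9S,\qquad\dot b=-\tfrac54b+6S,$$

where $S$ is $\frac32v-b$ clipped to $[-\frac1{10},\frac1{10}]$. The field points strictly into the box $|v|\le\frac15$, $|b|\le\frac12$. At an equilibrium $\frac32v-b=-2.1\,S$, so the origin is the only one. Its Jacobian has trace $5/4$ and determinant $155/8$, so it is a repelling focus. Removing a small ellipse from the box leaves a trapping annulus without equilibria.

By the Poincaré–Bendixson theorem, every orbit in the annulus approaches a periodic orbit around the origin. That orbit must leave the strip in which the system is linear. It coincides with its image under $(v,b)\mapsto(-v,-b)$, since neither can enclose the other. Hence it leaves the strip on both sides. By compactness, all orbits in the annulus do so within a uniform time and by a uniform margin.

These properties persist for small $\delta$. Beyond the strip, the proof of Lemma A.1 shows that only one neuron responds to $x_0$. So, from an open set of dictionaries, the two neurons take turns coding $x_0$ forever.

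## 5 Conclusion

We have determined what the scaling update adds to dictionary learning in the Lin–Tang network. It fixes the firing rates at $\lambda_2/\lambda_1$ and replaces the $\ell_1$ objective by an exclusive lasso. It also removes all general restrictions on the dynamics, even though each step uses an exact gradient. A convergence theory for this rule must therefore make assumptions on the data or on the initial dictionary.

# Appendices

## A Detailed Description of the Training Sets

Fix $\rho_0$ as in Theorem 3. Write $e=e(\rho_0)$, $w_0=w(\rho_0)$ and $\mu=w_0\sqrt e$. Choose $q>1$ such that

$$\pi:=\frac{\lambda_2\rho_0^2}{qw_0^2}<\frac12,\qquad\beta:=\lambda_2\Big(2-e+\frac eq\Big)>0 .$$

If $e\le2$, any large $q$ works. If $2\lambda_2\rho_0^2\le w_0^2$, any $q$ close to $1$ works. Put $\alpha=\lambda_2(1+q)$. Then $\alpha-\beta=\lambda_2(q-1)(1+e/q)>0$.

Let $g_0=M^{-1/2}(1,\dots,1)$, let $g_1\perp g_0$ be a unit vector, and let $\mathcal W=\{g_0,g_1\}^\perp$. For small $\delta>0$ put $u^0_\pm=\cos\delta\,g_0\pm\sin\delta\,g_1$. The training set consists of the following images.

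- **Anchors.** The two images $x_\pm=(1+q)w_0u^0_\pm$, each with probability $\pi$.
- **Probes.** Finitely many images $(w_0+\mu\gamma)g_0+\mu(\ell-\delta\theta g_1)$, each with probability $2\rho_0^2k\delta^2/\mu^2$. Each probe has its own parameters $\ell\in\mathcal W$, $\theta\in\mathbb R$ and $\gamma,k>0$, independent of $\delta$. We require $(w_0+\mu\gamma)g_0+\mu\ell$ to have positive entries, which holds when $\gamma\ge\sqrt M|\ell|$.
- **Blank.** The zero image, with the remaining probability.

For small $\delta$ all images are non-negative.

Label the atoms by $\pm$ and write $d_\pm=\rho_0(u^0_\pm+\delta^2\xi_\pm)$. For a pair of quantities, a bar denotes the half-sum and a tilde the half-difference. Let $v$ be the projection of $\tilde\xi$ on $\mathcal W$, and put

$$b=\sqrt e\,g_0\cdot\tilde\xi,\qquad p=(g_1\cdot\tilde\xi,\ \bar\xi).$$

Then $(v,b,p)$ are affine coordinates on two-atom dictionaries. Let $\operatorname{clip}_\gamma$ be the projection of $\mathbb R$ onto $[-\gamma,\gamma]$.

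**Lemma A.1.** *As $\delta\to0$, uniformly on compact subsets of $\{|b|\le1/(2\sqrt e)\}$, the vector field of (4) in these coordinates converges to*

$$(\dot v,\dot b)=-(\alpha v,\beta b)+\sum_{\rm probes}k\,(\ell,1)\operatorname{clip}_\gamma(\ell\cdot v-b-\theta),\qquad\dot p=-A_0(p-p_*).\tag{7}$$

*Here $p_*$ is constant and $A_0$ is symmetric positive definite. Moreover, $\mathbb E[aa^T]\to q\lambda_2I$ and $\mathbb Ea_\pm\to\lambda_2\rho_0/w_0$.*

*Proof.* Write $\xi_\pm=\xi_\pm^\parallel g_0+\xi_\pm^\perp$ with $\xi_\pm^\perp\perp g_0$. Then

$$\rho_\pm=\rho_0\big(1+\delta^2\xi^\parallel_\pm+O(\delta^3)\big),\quad u_\pm=u_\pm^0+\delta^2\xi_\pm^\perp+O(\delta^3),\quad w_\pm=w_0\big(1+e\delta^2\xi_\pm^\parallel+o(\delta^2)\big).$$

For small $\delta$ the atoms are positive and independent. So codes are unique and $\Pi_D$ is the identity.

*Anchors.* Code $x_+$ with the atom $u_+$ alone. Since $u_+\cdot u_+^0=1+O(\delta^4)$, we get

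$$c_+=qw_0-\delta^2ew_0\xi_+^\parallel+o(\delta^2),\qquad r=w_+u_+-\delta^2(1+q)w_0\xi_+^\perp+O(\delta^3).$$

Using $u_+\cdot u_-=1-2\delta^2+O(\delta^3)$,

$$u_-\cdot r-w_-=2\delta^2w_0(\sqrt e\,b-1)+o(\delta^2)<0 .$$

Hence this is the optimal code. Since $\pi qw_0^2=\lambda_2\rho_0^2$, the anchor and the weight decay together contribute

$$\frac{\pi c_+}{\rho_+}\,r-\lambda_2d_+=-\rho_0\delta^2\big(\beta\xi_+^\parallel g_0+\alpha\xi_+^\perp\big)+o(\delta^2)\tag{8}$$

to $\dot d_+$. The same holds with the signs exchanged.

*Probes.* Write the code as $c_\pm=(y\pm y')/2$, with $|y'|\le y$. The reconstruction is $y\bar u+y'\tilde u$, and $\bar u\perp\tilde u$. So the code minimizes

$$|\bar u|^2(y-y_*)^2+|\tilde u|^2(y'-y'_*)^2,\qquad y_*=\frac{\bar u\cdot x-\bar w}{|\bar u|^2},\quad y'_*=\frac{\tilde u\cdot x-\tilde w}{|\tilde u|^2}.$$

We have $\tilde u=\delta g_1+\delta^2\tilde\xi^\perp+O(\delta^3)$ and $\tilde w=\delta^2\mu b+o(\delta^2)$. Therefore $y_*\to\mu\gamma$ and $y'_*\to\mu(\ell\cdot v-b-\theta)$.

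Comparison with the feasible point $(y_*,0)$ gives $y=y_*+O(\delta)$. For this $y$, the optimal $y'$ is $\operatorname{clip}_y(y'_*)$. Thus

$$c_\pm\to\tfrac\mu2(\gamma\pm S),\qquad S=\operatorname{clip}_\gamma(\ell\cdot v-b-\theta),\qquad r\to w_0g_0+\mu\ell .$$

The probe's contribution to $\dot\xi_\pm$ therefore tends to $k(g_0/\sqrt e+\ell)(\gamma\pm S)$. Adding (8), divided by $\rho_0\delta^2$, and taking half-sums and half-differences gives (7).

Finally, the probes have total probability $O(\delta^2)$ and bounded codes. So the anchors determine the limits of the two moments. ∎

Changing the probabilities by $o(\delta^2)$ does not affect the lemma. They can therefore be made rational, so that the training set is a list of equally likely images with repetitions, as in [1].

## B Proof of Theorems

### B.1 Theorems 1 and 2: rates, equilibria, and dissipation

Let $V_i$ be the $i$-th column of $V$. By the definition of $\Pi_D$, we have $V_i\cdot d_i=\dot d_i\cdot d_i$ and $V_i\cdot\dot d_i=|\dot d_i|^2$. Together with (3), this gives

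$$\rho_i\dot\rho_i=w_i\,\mathbb Ec_i-\lambda_2\rho_i^2,\qquad V_i\cdot\rho_i\dot u_i=|\dot d_i|^2-\dot\rho_i^2=\rho_i^2|\dot u_i|^2 .\tag{9}$$

*Proof of Theorem 1.* For $s=\rho^2$, the first identity reads $\dot\rho_i/\rho_i=\lambda_1\mathbb Ea_i-\lambda_2$. Integrating gives the formula in (a). If $a_i>0$, then $\lambda_1\rho_i=u_i\cdot r\le|r|\le|x|$. Hence $\rho_i$ decreases whenever it exceeds $\max|x|/\lambda_1$.

For (b), put $w_i'=(\lambda_1^2/\lambda_2)\mathbb Ec_i$. The KKT conditions of (5) are:

- $u_i\cdot r\le w_i'$, with equality if $c_i>0$;
- $\mathbb E[c_ir]\le m_iu_i$ for a scalar $m_i$, with equality on the support of $u_i$.

Pairing the second condition with $u_i$ gives $m_i=w_i'\,\mathbb Ec_i$. With $\rho_i=(\lambda_1/\lambda_2)\mathbb Ec_i$ we get $w_i'=w_i$ and $m_i=\lambda_2\rho_i^2$. The two conditions then become (3) and $\Pi_DV=0$. Conversely, (9) forces this value of $\rho_i$ at an equilibrium, and the steps reverse. ∎

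*Proof of Theorem 2.* Codes are locally bounded, so $\Phi$ is locally Lipschitz. Fix a time $t$ at which (4) holds and $\Phi(D(\cdot))$ is differentiable. Freezing the codes $c$ at time $t$ gives a function of time that lies above $\Phi(D(\cdot))$ and touches it at $t$. The two derivatives agree, so

$$\dot\Phi=\sum_i\big(-\mathbb E[c_ir]\cdot\dot u_i+\dot w_i\,\mathbb Ec_i\big).$$

Now $\mathbb E[c_ir]=\rho_i(V_i+\lambda_2d_i)$, $d_i\perp\dot u_i$, and $\dot w_i=e(\rho_i)w_i\dot\rho_i/\rho_i$. By (9), the $i$-th term equals

$$-\rho_i^2|\dot u_i|^2+e(\rho_i)\big(\dot\rho_i^2+\lambda_2\rho_i\dot\rho_i\big).$$

The last summand cancels against the derivative of the integral in $L$. ∎

### B.2 Theorem 3: the forces that probes can exert

Write $z=(v,b)$ and $J=\operatorname{diag}(I,-1)$. A *probe field* is a finite sum of the kind that appears in (7).

**Lemma B.1.** *Fix a compact set of $z$, a positive definite quadratic form $h_0$, and a degree. If $h_1$ is a polynomial of at most that degree with small enough coefficients, then $J\nabla(h_0+h_1)$ is a uniform limit of probe fields on the compact set.*

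*Proof.* Fix $\ell$. The variable $y=\ell\cdot v-b$ ranges in a bounded interval $I=[y_0,y_1]$. Take $\gamma$ large. By choosing $\theta$, we can make $\operatorname{clip}_\gamma(y-\theta)$ equal on $I$ to any of

$$\pm\gamma,\qquad(y-y')_+-\gamma,\qquad\gamma-(y'-y)_+\qquad(y'\in I).$$

Let $\psi(y)=my+\psi_1(y)$, where $\psi_1$ is a polynomial and $m\ge|\psi_1'(y_0)|+\int_I|\psi_1''|$. Taylor's formula gives

$$\psi(y)=\psi(y_0)+\psi'(y_0)(y-y_0)+\int_I\psi_1''(y')(y-y')_+\,dy' .$$

Where $\psi_1''<0$, substitute $-(y-y')_+=-(y'-y)_+-(y-y')$. The coefficient of the linear term stays non-negative, and $y-y_0=(y-y_0)_+$ on $I$. Hence $\psi$ is a uniform limit of positive combinations of the functions above. So $(\ell,1)\psi(\ell\cdot v-b)$ is a limit of probe fields. This field is $J\nabla$ of an antiderivative of $\psi$ evaluated at $\ell\cdot v-b$.

Powers of linear forms span the polynomials, and forms with a nonzero $b$-coefficient are dense. So there are finitely many $\ell_j$ such that every $h_1$ of the given degree equals $\sum_jh_{1j}(\ell_j\cdot v-b)$, with univariate polynomials $h_{1j}$ that depend linearly on $h_1$.

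Choose $m>0$ so that $h_0-\frac m2\sum_j(\ell_j\cdot v-b)^2$ is positive definite. Write this remainder as a sum of squares of linear forms. After a generic rotation of the forms, each has a nonzero $b$-coefficient. The first paragraph now applies to each square, and, for small $h_1$, to each $\psi(y)=my+h_{1j}'(y)$. ∎

### B.3 Theorem 3: following a vector field

**Lemma B.2.** *Let $M=n+3$, and let $f,T$ be as in Theorem 3. For every $\epsilon'>0$ there are probes, a time unit $t_*$, a linear map $X(z)$, and compact sets*

$$\mathcal K\subset\mathcal K'\subset\{|b|\le1/(2\sqrt e)\},$$

*with $X(\operatorname{int}\mathcal K)$ equal to the open unit ball, for which the following holds. Every solution $z(t)$ of (7) that starts in $\mathcal K$ satisfies $z(t_*T)\in\operatorname{int}\mathcal K$, and for $0\le\tau\le2T$,*

$$z(t_*\tau)\in\operatorname{int}\mathcal K',\qquad\big|X(z(t_*\tau))-\Psi_\tau(X(z(0)))\big|<\epsilon' .$$

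*Proof.* By uniform approximation and Gronwall's inequality, we may assume that $f$ is a polynomial. The conclusions are open conditions on a compact family of orbit segments, so they survive small uniform changes of the field. By Lemma B.1 it is enough to prove them for

$$\dot z=J\nabla(h_0+h_1)-(\alpha v,\beta b),$$

with $h_0$ positive definite and $h_1$ a sufficiently small polynomial of fixed degree.

*The clock.* Write $v=(v_0,v')\in\mathbb R\times\mathbb R^n$. Since $\alpha>\beta>0$, we can choose $m_1>\alpha\beta/(\alpha-\beta)$, and then $m_2$ with

$$m_1^2<m_2^2<(m_1+\alpha)(m_1-\beta).$$

The form

$$h_0=\tfrac\alpha2|v'|^2+\tfrac12\big[(m_1+\alpha)v_0^2+2m_2v_0b+(m_1-\beta)b^2\big]$$

is positive definite. For $h_1=0$ the system is

$$\dot v'=0,\qquad\dot v_0=m_1v_0+m_2b,\qquad\dot b=-m_2v_0-m_1b .$$

Put $\omega=(m_2^2-m_1^2)^{1/2}$ and

$$\chi=R\exp(\mathrm i\phi)=\frac1{m_3}\Big(v_0-\frac{\mathrm i}{\omega}(m_1v_0+m_2b)\Big).$$

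Then $\dot\chi=\mathrm i\omega\chi$. Take $m_3>0$ so small that $R\le2$ implies $|b|\le1/(2\sqrt e)$.

*The coupling.* Let $A,\zeta\in(0,1)$ be small parameters, and set $X=v'/A$. For $k=1,\dots,n$, put $P_k=X_k^2/2$ and choose a polynomial $Q_k$ with $\partial_kQ_k=-(k+2)\,\omega f_k$. Define

$$G=\sum_k\big(P_k\operatorname{Re}\chi^{k+2}+Q_k\operatorname{Im}\chi^{k+2}\big),\qquad W=\tfrac12X\cdot f(X),$$

$$h_1=\zeta A^2G+\zeta^2\Big[A^2W+m_3^2\Big((\operatorname{Re}\chi)^2-\tfrac23(\operatorname{Re}\chi)^4\Big)\Big].$$

For fixed $A$, the coefficients of $h_1$ tend to zero with $\zeta$. With gradients now taken in $X$, the equations become

$$\begin{aligned}
\dot X&=\zeta\nabla G+\zeta^2\nabla W,\\
\dot\chi&=\mathrm i\omega\chi+\zeta A^2\,\Xi+\zeta^2\Big(1-\frac{\mathrm im_1}\omega\Big)\Big(2\operatorname{Re}\chi-\tfrac83(\operatorname{Re}\chi)^3\Big).
\end{aligned}$$

Here $\Xi$ does not depend on $A$ or $\zeta$. It is a combination of the powers $\chi^{k+1}$ and $\bar\chi^{k+1}$, $k\ge1$, with coefficients polynomial in $X$. In particular, $\exp(-\mathrm i\phi)\,\Xi$ has mean zero in $\phi$.

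*Averaging.* Work in $\mathcal K'=\{|X|\le2,\ \frac12\le R\le2\}$. The variables $Y=(X,R)$ and $\phi$ satisfy

$$\dot Y=\zeta F_1+\zeta^2F_2,\qquad\dot\phi=\omega+\zeta A^2F_3+O(\zeta^2).$$

The $F_j$ are smooth in $(Y,\phi)$ and periodic in $\phi$, with bounds independent of $A$. The function $F_1=(\nabla G,O(A^2))$ has mean zero, and $F_2$ has mean $(\nabla W,\,R-R^3)$.

For a periodic function of mean zero, let a hat denote the mean-zero solution of $\omega\,\partial_\phi\hat F=F$. Then

$$\frac d{dt}\big(Y-\zeta\hat F_1\big)=\zeta^2F_4+O(\zeta^3),\qquad F_4=F_2-(\partial_Y\hat F_1)F_1-\frac{A^2F_3F_1}\omega .$$

Apply the same correction, at order $\zeta^2$, to $F_4$ minus its mean. This shows that a variable within $O(\zeta)$ of $Y$ has derivative $\zeta^2\langle F_4\rangle+O(\zeta^3)$, where $\langle\cdot\rangle$ is the mean in $\phi$. Moreover,

$$\langle F_4\rangle=\big(F(X,R),\ R-R^3\big)+O(A^2),\qquad F=\nabla W-\langle\nabla^2\hat G\,\nabla G\rangle .$$

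Different harmonics are orthogonal, so

$$F=\nabla W+\sum_k\frac{R^{2k+4}}{2(k+2)\omega}\big(\nabla^2Q_k\nabla P_k-\nabla^2P_k\nabla Q_k\big).$$

The bracket equals $\nabla(\nabla P_k\cdot\nabla Q_k)-2\nabla^2P_k\nabla Q_k$. By the choice of $Q_k$, this is

$$(k+2)\,\omega\,\big(2f_k\nabla X_k-\nabla(X_kf_k)\big).$$

Therefore

$$F(X,1)=\nabla W+f-\tfrac12\nabla(X\cdot f)=f .$$

*Choice of parameters.* Put $\mathcal K=\{|X|\le1,\ |R-1|\le\sigma\}$, and consider the averaged system

$$dX/d\tau=F(X,R),\qquad dR/d\tau=R-R^3$$

started in $\mathcal K$. The quantity $|R-1|$ strictly decreases unless it is zero. For $\tau\le2T$, the point $X$ stays within $O(\sigma)$ of the orbit of $f$. Also, $\Psi_T$ maps the closed unit ball into the open one. So for small $\sigma$ the averaged system satisfies all the conclusions.

With $t_*=\zeta^{-2}$, Gronwall's inequality shows that $Y(t_*\tau)$ stays within $O(\zeta+A^2)$ of the averaged solution for $\tau\le2T$. Choose $A$ small. Then choose $\zeta$ small enough for both this estimate and Lemma B.1. ∎

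### B.4 Theorem 3 and Corollary 4: conclusion

*Proof of Theorem 3.* Apply Lemma B.2 with $\epsilon'$ much smaller than $\epsilon$. Let $\mathcal B$ be a closed ball around $p_*$ with $0$ in its interior, and let $\mathcal B'$ be the concentric ball of twice the radius. The flow of (7) maps $\mathcal B$ into its interior.

Let $\mathcal N$ be the set of dictionaries with $(z,p)\in\mathcal K'\times\mathcal B'$. Let $\mathcal O$ be the interior of the set with $(z,p)\in\mathcal K\times\mathcal B$. For small $\delta$, the dictionaries in $\mathcal N$ are positive and have independent atoms, so $V$ is Lipschitz on $\mathcal N$.

Let $P$ take the $v'$-coordinates of a vector and divide them by $2\delta^2A$. The expansion of $u_\pm$ in Lemma A.1 gives $X(D)=X(z)+O(\delta)$ on $\mathcal N$. This proves claim 1.

We prove claim 2 for a larger class of paths, which Theorem 6 will need. Call a continuous path *$\nu$-accurate* if, for all $t\le t'$ up to its first exit from $\mathcal N$,

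$$\Big|D(t')-D(t)-\int_t^{t'}V(D)\Big|\le\nu\,(1+t'-t).$$

Suppose that such a path lies in $\mathcal K\times\mathcal B$ at some time before any exit. Choose first $\delta$ and then $\nu$ small. By Lemma A.1 and Gronwall's inequality, the path stays as close as we wish to the solution of (7) from the same point, for a further time $2Tt_*$. It therefore remains in the interior of $\mathcal N$ during that time. It is also back in $\mathcal K\times\mathcal B$ after time $Tt_*$.

By induction, a $\nu$-accurate path from $\mathcal O$ never leaves $\mathcal N$. For each integer $j\ge0$, its readout on $[jTt_*,(j+2)Tt_*]$ stays within $2\epsilon'$ of a single orbit of $f$ in the unit ball. Every window $[t,t+Tt_*]$ lies in one of these intervals. The maps $\Psi_\tau$, $\tau\le T$, are uniformly Lipschitz near the unit ball, so (6) follows.

Finally, let $\rho_0=1$. The point with $X=0$, $R=1$, $b=0$, $p=0$ is interior to $\mathcal K\times\mathcal B$, and its atoms have norms $1+O(\delta^3)$. Normalizing them changes the coordinates by $O(\delta)$, so the result lies in $\mathcal O$. ∎

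*Proof of Corollary 4.* The function $s(\rho)/\rho$ is nonincreasing exactly when $e\le0$. In that case $L\ge0$, and Theorem 2 bounds the settling integral by $L(D(0))$.

Otherwise, pick $\rho_0$ with $e(\rho_0)>0$ and take $\lambda_2$ small. Apply Theorem 3 with $T=1$ to

$$f(X)=\big(\tfrac14-|X|^2\big)X+(-X_2,X_1).$$

The map $\Psi_1$ sends the annulus $0.4\le|X|\le0.6$ into its interior and rotates it by one radian. For small $\epsilon$, a solution whose readout starts in this annulus is there again at all times $jt_*$. Between consecutive such times the readout moves by at least a fixed amount. By the Cauchy–Schwarz inequality, each interval contributes at least a fixed positive amount to the settling integral. ∎

### B.5 Theorem 5: a Lyapunov function below the threshold

*Proof of (a).* The residual depends continuously on $D$. Near a regular dictionary, only the atoms that are tight there can therefore be active, and the coding problem restricted to them is strongly convex. Hence $a$, $r$ and $\dot D=V(D)$ are locally Lipschitz in $t$. All identities below hold almost everywhere.

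Put $y_i=\dot\rho_i/\rho_i=\lambda_1\mathbb Ea_i-\lambda_2$ and

$$K=|\dot D|^2-2\sum_i\rho_i^2y_i^2 .$$

By Theorem 2, $\dot L=-K$. Where $a_i>0$, differentiating (3) gives

$$\dot d_i\cdot r+d_i\cdot\dot r=2\lambda_1\rho_i^2y_i .\tag{10}$$

On the set where $a_i=0$, we have $\dot a_i=0$ almost everywhere. So we may multiply (10) by $\dot a_i$, sum over $i$, and average. Using $D\dot a=-\dot r-\dot Da$, we obtain

$$\mathbb E[r\cdot\dot D\dot a]=\mathbb E\big[|\dot r|^2+\dot r\cdot\dot Da\big]+2\sum_i\rho_i^2y_i\dot y_i .$$

Since $\ddot D=\mathbb E[\dot ra^T+r\dot a^T]-\lambda_2\dot D$, it follows that

$$\tfrac12\dot K=\mathbb E\big[|\dot r|^2+2\dot r\cdot\dot Da\big]-\lambda_2|\dot D|^2-2\sum_i\rho_i^2y_i^3 .\tag{11}$$

Next, multiply (10) by $a_i$ and average. Since $\mathbb E[a_ir]=\dot d_i+\lambda_2d_i$,

$$\mathbb E[a_i\,d_i\cdot\dot r]=-|\dot d_i|^2+2\rho_i^2y_i^2+\lambda_2\rho_i^2y_i .\tag{12}$$

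Let $Z$ have columns $\dot d_i-2y_id_i$. These are reflections of the $\dot d_i$, so $|Z|=|\dot D|$. Completing the square gives

$$\mathbb E\big[|\dot r|^2+2\dot r\cdot Za\big]\ge-\mathbb E|Za|^2\ge-\big\|\mathbb E[aa^T]\big\|\,|\dot D|^2 .$$

Substitute $\dot Da=Za+2\sum_iy_ia_id_i$ in (11), and use (12):

$$\tfrac12\dot K+2\lambda_2K\ge\big(\lambda_2-\|\mathbb E[aa^T]\|\big)|\dot D|^2+\sum_iy_i\big(6\dot\rho_i^2-4|\dot d_i|^2\big)\ge(\lambda_2-\Gamma)\,|\dot D|^2 .$$

The last step uses $0\le\dot\rho_i^2\le|\dot d_i|^2$. Hence

$$\frac d{dt}\Big(2\lambda_2L-\frac K2\Big)\le-(\lambda_2-\Gamma)\,|\dot D|^2 .$$

By Theorem 1, $D$ is bounded, and so is $L$. The bounds on $\mathbb E[aa^T]$ and on $|r|\le|x|$ show that $\dot D$, and hence $K$, are bounded for large $t$. Integrating proves (a). ∎

*Proof of (b).* Here $\pi=\lambda_2/(q'\lambda_1^2)<\frac12$ and $\beta>0$ for every $q'>1$. Run the construction with some $q'\in(1,q)$ in place of $q$. Every dictionary in $\mathcal N$ is regular. By Lemma A.1, $\Gamma\to q'\lambda_2$ uniformly on $\mathcal N$ as $\delta\to0$. ∎

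### B.6 Theorem 6: lateral weights and sampling noise

*Proof.* The training set is now fixed, and implied constants may depend on it and on $\kappa,\lambda_1,\lambda_2$. Put $C(D)=\mathbb E[aa^T]$. On $\mathcal N$, both $D^TD$ and $C(D)$ have eigenvalues at least some $m>0$, and the entries of $D$ are bounded away from zero.

Let $E=H-D^TD$. After division by $1-\kappa$, condition (1) is a linear complementarity problem with matrix $D^TD+E/(1-\kappa)$ and input $D^Tx-\lambda_1\operatorname{diag}(D^TD+E)$. For small $E$ it is strongly monotone. Its solution is then unique and satisfies $\hat a=a+O(|E|)$.

Fix a small $\nu_1>0$, and take $\nu_0=\nu_1^2$ and $\Lambda\ge\Lambda_0=\nu_1^{-2}$. Stop the iteration when $D_k\notin\mathcal N$ or $|E_k|>\nu_1$. Before that time the projections in (2) are inactive for small steps, and

$$\begin{aligned}
D_{k+1}&=D_k+\eta_k\big(V(D_k)+O(\nu_1)\big)+(M_{k+1}-M_k),\\
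E_{k+1}&=E_k\big(I-\Lambda\eta_kC(D_k)\big)+\eta_k\,O(\Lambda\nu_1^2)+(M'_{k+1}-M'_k).
\end{aligned}$$

Here $M_k$ and $M'_k$ are martingales that start at zero, are stopped at the same time, and have increments $O(\Lambda\eta_k)$. If $\sum\eta_k^2$ is small enough, Doob's inequality shows that both stay below $\nu_1^2$ in norm with probability at least $1-\epsilon$. On this event,

$$|E_{k+1}-M'_{k+1}|\le(1-m\Lambda\eta_k)\,|E_k-M'_k|+\eta_k\,O(\Lambda\nu_1^2).$$

Since $E_0=0$, induction gives $|E_k|=O(\nu_1^2)$ up to and including the stopping time. For small $\nu_1$ this is less than $\nu_1$, so the iteration can stop only by leaving $\mathcal N$.

The first recursion now shows that the interpolated path is $O(\nu_1)$-accurate. For small $\nu_1$, the argument of Section B.4 shows that it never leaves $\mathcal N$ and that it satisfies (6). ∎

## References

[1] T.-H. Lin and P. T. P. Tang. Dictionary learning by dynamical neural networks. arXiv:1805.08952, 2018.

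[2] T.-H. Lin. Local information with feedback perturbation suffices for dictionary learning in neural circuits. arXiv:1705.07149, 2017.

[3] B. A. Olshausen and D. J. Field. Sparse coding with an overcomplete basis set: A strategy employed by V1? *Vision Research*, 37, 1997.

[4] P. Földiák. Forming sparse representations by local anti-Hebbian learning. *Biological Cybernetics*, 64, 1990.

[5] J. Zylberberg, J. T. Murphy, and M. R. DeWeese. A sparse coding model with synaptically local plasticity and spiking neurons can account for the diverse shapes of V1 simple cell receptive fields. *PLoS Computational Biology*, 7, 2011.

[6] L. U. Perrinet. Role of homeostasis in learning sparse representations. *Neural Computation*, 22, 2010.

[7] Y. Zhou, R. Jin, and S. C. H. Hoi. Exclusive lasso for multi-task feature selection. In *AISTATS*, 2010.

[8] L. C. Udeigwe, P. W. Munro, and G. B. Ermentrout. Emergent dynamical properties of the BCM learning rule. *Journal of Mathematical Neuroscience*, 7, 2017.

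[9] D. Marković and C. Gros. Self-organized chaos through polyhomeostatic optimization. *Physical Review Letters*, 105, 2010.

[10] Y.-P. Hsieh, P. Mertikopoulos, and V. Cevher. The limits of min-max optimization algorithms: Convergence to spurious non-critical sets. In *ICML*, 2021.

[11] J.-C. Mourrat. PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517, 2026.

[12] J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814, 2026.

[13] S. Smale. On the differential equations of species in competition. *Journal of Mathematical Biology*, 3, 1976.

[14] G. P. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. In *COLT*, 2021. arXiv:2103.03405.

[15] J. Kurzweil and J. Jarník. Limit processes in ordinary differential equations. *Zeitschrift für angewandte Mathematik und Physik*, 38, 1987.

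[16] R. K. Brayton and J. K. Moser. A theory of nonlinear networks, I. *Quarterly of Applied Mathematics*, 22, 1964.
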